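# Order optimality of the minimum product rule for smoothing-preconditioned LSQR under a slope condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Bazán, Cunha and Borges proposed to stop LSQR, preconditioned with a regularization matrix $L$, at the first local minimum of $\|b-Ax_k\|\,\|Lx_k\|$. The rule needs no noise level and only one extra iteration. We prove that it is order optimal in every error seminorm at once, for smoothness up to that of $L$, with a constant independent of the dimensions.

We assume exact arithmetic, a bound on the slope of the noise-free L-curve, and a search that starts where this bound holds and before the noise dominates. The noise must satisfy an irregularity condition, or be white. In the white case the spectrum must be spread and the effective dimension small compared with the number of data. Some slope bound is shown to be necessary. For white noise and power-law generalized singular values, we also show that the steepest chord of the discrete L-curve, taken over a suitable range, attains the statistical minimax rate in Hilbert scales.

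KEY WORDS: LSQR, General-form regularization, L-curve, Heuristic stopping rules

## 1 Introduction

Consider the recovery of $x^{\rm ex}\in\mathbb R^n$ from

$$b=b^{\rm ex}+e,\qquad b^{\rm ex}=Ax^{\rm ex},\tag{1}$$

where $A\in\mathbb R^{m\times n}$ has full column rank but is ill-conditioned, and the size of the noise $e$ is unknown. General-form Tikhonov regularization computes

$$x_\lambda=\operatorname*{argmin}_x\{\|b-Ax\|^2+\lambda^2\|Lx\|^2\},\qquad r_\lambda=b-Ax_\lambda,\tag{2}$$

where $\|\cdot\|$ is the Euclidean norm and $L$ is typically a discrete derivative. Regińska [1] chooses $\lambda$ by minimizing $\|r_\lambda\|\|Lx_\lambda\|$. Bazán [2] computes this parameter as a fixed point of $\phi(\lambda)=\|r_\lambda\|/\|Lx_\lambda\|$.

For large problems, Bazán, Cunha and Borges [3] proposed the method P-LSQR; see also [4]. It applies LSQR to the standard-form version of the problem and stops at

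$$\widehat k=\min\{k\ge p_0:\ \Psi_{k+1}\ge\Psi_k\},\qquad \Psi_k=\|b-Ax_k\|\,\|Lx_k\|.\tag{3}$$

In [3] the search starts after the first descent of $\Psi_k$. Here the starting index $p_0\ge1$ is free and may depend on the data. The experiments in [3] give errors close to the best attainable ones, but that paper leaves aside the estimation of $x_{\widehat k}-x^{\rm ex}$.

The known theory gives little reason to expect such accuracy. No rule that ignores the noise level converges for all noise vectors [5], and L-curve criteria in standard form can fail even for benign noise [6, 7]. Convergence under noise restrictions is known for other heuristic rules, with optimal rates under a regularity condition on the solution [8, 9, 10]. Those rules minimize a functional over a whole parameter range. Regińska's functional and a related balancing rule are analyzed for Tikhonov-type methods in [11, 12]. For conjugate gradients, the optimal stopping rules of [13, 14, 15] use the noise level. We know of no order-optimality result for (3).

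Our starting point is that $\lambda=\phi(\lambda)$ is a data-driven form of Miller's choice $\lambda=\|e\|/\|Lx^{\rm ex}\|$ [16]. Miller's choice need not make $\|L(x_\lambda-x^{\rm ex})\|$ small, but it is optimal in weaker norms. When $L$ is a derivative, the Euclidean norm is such a norm. We show that rule (3) inherits this optimality, including for solutions rougher than $L$ assumes. This is the oversmoothing case, studied for a known noise level in [17, 18].

All our optimality results assume exact arithmetic, a bound $\kappa$ on the slope of the noise-free L-curve (condition (S) below), and a suitable starting index.

- If $\kappa<1/2$, rule (3) is within a constant of the minimax error for the noise level $\|e\|$, in every seminorm. No link condition between $A$ and $L$ is needed. Theorem 3.1 treats irregular deterministic noise. Theorem 4.1 treats white noise, for a spread spectrum and a small effective dimension.
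- A one-parameter version of (3) handles any $\kappa$. For noise orthogonal to the range of $A$, condition (S) is necessary and sufficient for some member of this family to be optimal (Theorem 3.2).
- If, in the white noise setting, the generalized singular values decay like a power, the steepest chord of the L-curve replaces $\|e\|$ by the smaller statistical noise level (Theorem 4.2).

Section 2 describes the discrete L-curve of P-LSQR. Sections 3 and 4 treat deterministic and white noise. Section 5 gives examples with explicit rates, and Section 6 concludes.

## 2 The discrete L-curve of P-LSQR

### 2.1 Notation and identities

We use the $K$-functional of interpolation theory [19] and the weighted penalty,

$$K(\lambda,y)=\min_x\big(\|y-Ax\|^2+\lambda^2\|Lx\|^2\big)^{1/2},\qquad T(\lambda)=\lambda\|Lx_\lambda\|.$$

The GSVD gives an orthonormal basis $u_1,\dots,u_m$ and values $\infty\ge\sigma_1\ge\dots\ge\sigma_m\ge0$. The first $n_0=\dim\mathcal N(L)$ values are infinite, and $\sigma_n$ is the smallest positive one. With $f_i=1/(1+\lambda^2/\sigma_i^2)$,

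$$Ax_\lambda=\sum_i f_i(u_i^Tb)u_i,\quad K(\lambda,y)^2=\sum_i(1-f_i)(u_i^Ty)^2,\quad T(\lambda)^2=\sum_i f_i(1-f_i)(u_i^Tb)^2.\tag{4}$$

Thus $K$ is a seminorm in $y$. The functions $K$ and $\lambda T$ are nondecreasing in $\lambda$, while $K/\lambda$ and $T/\lambda$ are nonincreasing.

Let $L_A^\dagger$ be the $A$-weighted generalized inverse of $L$, and let $x_N$ minimize $\|b-Ax\|$ over $\mathcal N(L)$. Put $\bar A=AL_A^\dagger$ and $\bar b=b-Ax_N$. The LSQR iterate $\bar x_k$ minimizes $\|\bar b-\bar A\bar x\|$ over $\mathcal K_k=\mathcal K_k(\bar A^T\bar A,\bar A^T\bar b)$, and P-LSQR returns $x_k=L_A^\dagger\bar x_k+x_N$. Then

$$Lx_k=\bar x_k,\qquad r_k:=b-Ax_k=\bar b-\bar A\bar x_k.$$

The same relations connect $x_\lambda$ with the standard-form Tikhonov solution $\bar x_\lambda$ [3, 20].

Let $v_k=\bar A^Tr_k$, and let $d$ be the first index with $v_d=0$. We assume $1\le p_0\le d$. A stopping test that is not met for any $k<d$ returns $d$. Write

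$$a_k=\|r_k\|^2,\qquad \Delta_k=a_k-a_{k+1}>0,\qquad g_k=\|v_k\|^{-2},$$

the last two for $k<d$.

The vectors $v_0,\dots,v_{d-1}$ are an orthogonal basis of $\mathcal K_d$ [21]. Since $r_k\perp\bar A\mathcal K_k$, we have $r_j^Tr_k=a_{\max(j,k)}$. Hence $v_j^T\bar x_k=r_j^T(r_0-r_k)=(a_j-a_k)_+$. For $a_d\le a\le a_0$ define

$$\bar x(a)=\sum_{j<d}g_j(a_j-a)_+v_j,\quad X(a)=\sum_{j<d}g_j(a_j-a)_+^2,\quad \rho(a)=\sum_{j<d}g_j(a_j-a)_+.\tag{5}$$

Then $\bar x(a)$ is piecewise linear, $\bar x(a_k)=\bar x_k$, and $X(a)=\|\bar x(a)\|^2$. By convexity, $\|\bar b-\bar A\bar x(a)\|^2\le a$. With $X_k=X(a_k)=\|Lx_k\|^2$ and $\rho_k=\rho(a_k)$, subtraction of squares gives

$$X(a)=X_k+(\rho_k+\rho(a))(a_k-a),\qquad a_{k+1}\le a\le a_k.\tag{6}$$

We attach to the iterates the decreasing parameters

$$\lambda_k=\sqrt{2/\rho_k}\quad(1\le k\le d),\qquad \lambda_{d+1}=0.$$

By (6) and $\rho_0=0$, these can be computed from the residual and solution norms alone. For $1\le k<d$ set

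$$h_k=\frac{X_k}{\rho_k+\rho_{k+1}},\qquad \mu_k=\frac{h_k}{a_{k+1}}=\frac{a_k/a_{k+1}-1}{X_{k+1}/X_k-1},\tag{7}$$

with $\mu_k=\infty$ if $a_{k+1}=0$. A small $\mu_k$ means that the $k$-th chord of the L-curve is steep. Moreover, $\Psi_{k+1}\ge\Psi_k$ if and only if $\mu_k\le1$.

Finally, write $r_k=R_k(\bar A\bar A^T)\bar b$, where $R_k$ is the residual polynomial. By (5), $R_k(s)=1-s\sum_{j<k}g_j(a_j-a_k)R_j(s)$. So $\rho_k=-R_k'(0)$ is the sum of the reciprocals of the zeros of $R_k$.

### 2.2 Comparison with Tikhonov regularization

The use of $|R_k'(0)|$ as a regularization parameter is classical [13, 14]. Interpolated iterates were used in [15], and their prediction error was compared with that of ridge regression in [22]. Expansions of Tikhonov solutions in the Lanczos basis appear in [23]. We need a comparison that also controls the slope of the L-curve from both sides.

**Lemma 2.1.** *Let $\lambda>0$ and $w_j=v_j^T\bar x_\lambda$. There are numbers $c_0,\dots,c_{d-1}\in(0,1)$ such that*

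$$w_j=\sum_{i=j}^{d-1}c_i\Delta_i,\qquad 1-c_i=\lambda^2\sum_{j\le i}g_jw_j.\tag{8}$$

**Proof:** Since $\bar x_\lambda\in\mathcal K_d$, we can write $\bar x_\lambda=\sum_ic_i(\bar x_{i+1}-\bar x_i)$. By (5), $\bar x_{i+1}-\bar x_i=\Delta_i\sum_{j\le i}g_jv_j$, which gives the first identity.

The vectors $\bar A(\bar x_{i+1}-\bar x_i)=r_i-r_{i+1}$ are orthogonal. The $i$-th has squared norm $\Delta_i$ and inner product $\Delta_i$ with $\bar b$. Testing the normal equations $\bar A^Tr_\lambda=\lambda^2\bar x_\lambda$ with $\bar x_{i+1}-\bar x_i$ therefore gives the second identity.

With $c_{-1}=1$ and $w_d=0$, we obtain $w_i=w_{i+1}+c_i\Delta_i$ and $c_{i-1}=c_i+\lambda^2g_iw_i$. By backward induction, all $c_i$ and $w_i$ with $i<d$ are positive multiples of $c_{d-1}$. Since $c_{-1}=1$, they are positive, and $1>c_0>\dots>c_{d-1}$. □

**Theorem 2.1.** *Let $1\le k\le d$, $\lambda>0$ and $\lambda_{k+1}\le\lambda\le\lambda_k$. Then*

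$$\lambda\|Lx_k\|\le8T(\lambda),\qquad \|A(x_k-x_\lambda)\|\le7T(\lambda).\tag{9}$$

*If $k<d$ and $a\in[a_{k+1},a_k]$ is defined by $\rho(a)=2/\lambda^2$, then also*

$$a<\|r_\lambda\|^2,\qquad \tfrac12T(\lambda)^2\le\frac{X(a)}{\rho(a)}\le32T(\lambda)^2,\qquad a_k-a\le32T(\lambda)^2.\tag{10}$$

**Proof:** Let first $k<d$, and put $F_j=(a_j-a)_+$. Suppose that $\|r_\lambda\|^2\le a$. Then

$$w_j=a_j-r_j^Tr_\lambda\ge a_j-\sqrt{a_ja}\ge(a_j-a)/2.$$

As $w_j\ge0$, we get $w_j\ge F_j/2$. Now (8) yields $1>\lambda^2\sum_jg_jw_j\ge\lambda^2\rho(a)/2=1$, a contradiction. Thus $\|r_\lambda\|^2>a\ge\|\bar b-\bar A\bar x(a)\|^2$. Minimality of $\bar x_\lambda$ then gives $X(a)\ge\|\bar x_\lambda\|^2$, which is the lower bound for $X(a)/\rho(a)$.

For the upper bound, take the $w_j$ and $c_i$ that belong to the parameter $\lambda/2$. We claim that $w_j\ge F_j/2$ for all $j$. This is clear unless some $w_l<F_l$. In that case take the largest such $l$. For $j\le l$,

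$$w_j\le w_l+a_j-a_l<F_j.$$

Hence $1-c_i\le\lambda^2\rho(a)/4\le1/2$ for $i\le l$. Consequently, for $j\le l$,

$$w_j\ge F_{l+1}+(a_j-a_{l+1})/2\ge F_j/2.$$

This proves the claim, and so

$$X(a)\le4\|\bar x_{\lambda/2}\|^2\le64\|\bar x_\lambda\|^2.$$

The argument used only $\lambda^2\rho(a)\le2$, so it also applies to $k=d$ with $a=a_d$. Since $X_k\le X(a)$, the first inequality in (9) follows. For $k<d$, (5) gives $(a_k-a)\rho(a)\le X(a)$, which completes (10).

We now have $a_k\le\|r_\lambda\|^2+32T(\lambda)^2$; for $k=d$ this is trivial. By the normal equations,

$$\|A(x_k-x_\lambda)\|^2=a_k-\|r_\lambda\|^2+2\lambda^2\bar x_\lambda^T(\bar x_k-\bar x_\lambda)\le(32+14)T(\lambda)^2.\qquad\square$$

One LSQR step can cover a long piece of the Tikhonov L-curve. The next lemma shows that a steep chord still forces a steep point on that piece.

**Lemma 2.2.** *Let $1\le k<d$ and $J=[\lambda_{k+1},\lambda_k]$.*

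*(a) $h_k\le32T(t)^2$ for every $t\in J$.*

*(b) If $\mu_k\le\mu\le1$, then $T(t)\le2\mu^{1/4}\|r_t\|$ for some $t\in J$.*

*(c) For each $\xi\in(0,1/2]$ there is $t\in J$ with $T(t)^2\le2h_k/\xi+128\,\xi\,T(\lambda_{k+1})^2$.*

**Proof:** Part (a) follows from (10), since $h_k\le X(a)/\rho(a)$ on $[a_{k+1},a_k]$.

For $\xi\in(0,1/2]$ take $a=a_k-\xi\Delta_k$ and $t^2=2/\rho(a)$. Then $\rho(a)=(1-\xi)\rho_k+\xi\rho_{k+1}\ge\xi(\rho_k+\rho_{k+1})$. By (10) and (6),

$$T(t)^2\le2X(a)/\rho(a)\le2h_k/\xi+4\xi\Delta_k.\tag{11}$$

Part (c) follows because $\Delta_k\le32T(\lambda_{k+1})^2$ by (10).

For (b), let $\omega=\sqrt\mu$ and $\xi=\omega/(1+\omega)$. Then $2h_k/\xi\le4\omega a_{k+1}$ and $\xi=\omega(1-\xi)$. The right side of (11) is therefore at most $4\omega a<4\omega\|r_t\|^2$. □

## 3 Optimality of the minimum product rule

### 3.1 Optimality and the slope condition

A superscript $0$ denotes a quantity computed from $b^{\rm ex}$. Define

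$$B(\lambda)=K(\lambda,b^{\rm ex}),\qquad W(\lambda)=K(\lambda,e),\qquad V(\lambda)^2=\sum_if_i(u_i^Te)^2.$$

Then $V^2+W^2=\|e\|^2$, the function $V$ is nonincreasing, and $\lambda V$ is nondecreasing. By (4) and the triangle inequality,

$$|T-T^0|\le\min(V,W),\qquad\|r_\lambda\|\le\|r^0_\lambda\|+W,\qquad\|Ax_\lambda-b^{\rm ex}\|\le B+V.\tag{12}$$

We call $x$ **$(C,\delta)$-optimal** if its error $z=x-x^{\rm ex}$ satisfies

$$\|Az\|\le C\delta\qquad\text{and}\qquad K(\lambda,Az)\le CB(\lambda)\quad\text{for all }\lambda>0.\tag{13}$$

To explain the name, let

$$\mathcal M=\{x:K(\lambda,Ax)\le B(\lambda)\text{ for all }\lambda>0\}.$$

This is the smallest class that is defined by a bound on the $K$-functional and contains $x^{\rm ex}$. It lies in the set $\{\|Lx\|\le\|Lx^{\rm ex}\|\}$. For any seminorm $|\cdot|$, the minimax error on $\mathcal M$ is

$$\mathcal E(\delta)=\inf_{R:\mathbb R^m\to\mathbb R^n}\ \sup_{x\in\mathcal M,\ \|e'\|\le\delta}|R(Ax+e')-x|.$$

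The competitors $R$ may use $\delta$, $\mathcal M$ and the seminorm. The usual two-point argument gives the following.

**Lemma 3.1.** *If $x$ is $(C,\delta)$-optimal, then $|x-x^{\rm ex}|\le C\mathcal E(\delta)$ for every seminorm.*

**Proof:** The vectors $\pm z/C$ belong to $\mathcal M$. With the admissible noise vectors $\mp Az/C$, both produce zero data. Any $R$ errs by at least $|z|/C$ on one of them. □

Our assumption on the solution is the slope condition

$$\|r_\lambda^0\|\le\kappa\,\lambda\|Lx_\lambda^0\|,\qquad0<\lambda\le\bar\lambda.\tag{S}$$

It says that the noise-free log-log L-curve has slope at most $\kappa^2$ in absolute value on this range. Put $\nu=1/(1+\kappa^2)$. Since $B^2=\|r^0_\lambda\|^2+(T^0)^2$ and $\lambda BB'=(T^0)^2$, condition (S) implies

$$T^0(t)\ge\sqrt\nu\,B(t),\qquad B(s)\le(s/t)^\nu B(t),\qquad0<s\le t\le\bar\lambda.\tag{14}$$

### 3.2 The first local minimum

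The deterministic noise condition is that, for some $0\le\theta<1/2$ and $0<\eta\le1$,

$$W(s)\ge\eta\,(s/t)^\theta\,W(t)>0,\qquad0<s\le t\le\bar\lambda.\tag{N}$$

This is an irregularity condition in the spirit of [9]. It holds with $\theta=0$ if the component of $e$ orthogonal to $\mathcal R(A)$ has norm at least $\eta\|e\|>0$. It forces $e\notin\mathcal R(A)$, so square matrices are left to Section 4.

**Theorem 3.1.** *Assume (N), and (S) with $\kappa<1/2$. Let the starting index satisfy $\lambda_{p_0}\le\bar\lambda$ and $\|e\|\le B(\lambda_{p_0})$. Then the iterate selected by (3) is $(C,\|e\|)$-optimal, where $C$ depends only on $\kappa,\theta,\eta$. In particular, for every seminorm,*

$$|x_{\widehat k}-x^{\rm ex}|\le C\,\mathcal E(\|e\|).$$

**Proof:** We may take $\bar\lambda=\lambda_{p_0}$. By (14) and (N),

$$\frac{B(s)}{W(s)}\le\frac1\eta\Big(\frac st\Big)^{\nu-\theta}\frac{B(t)}{W(t)},\qquad s\le t\le\bar\lambda.$$

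So $B/W$ tends to zero at the origin. It is at least $1$ for $\lambda\ge\bar\lambda$. Let $\lambda_*$ be the smallest point where $B/W=1/2$, and put $W_*=W(\lambda_*)$. Then

$$W(s)\le\tfrac2\eta B(s)\quad(s\ge\lambda_*),\qquad K(s,b)\ge\tfrac12W(s)\ge\tfrac\eta2(s/\lambda_*)^\theta W_*\quad(s\le\lambda_*).\tag{15}$$

We first show that a vector $x$ is $(C,\|e\|)$-optimal, with $C=C(M,\eta)$, as soon as

$$\|b-Ax\|+t\|Lx\|\le MW(t)\qquad\text{for some }t\ge\lambda_*.\tag{16}$$

Indeed, $Az=e-(b-Ax)$ gives $\|Az\|\le(1+M)\|e\|$. For $s\ge t$,

$$K(s,Az)\le W(s)+MW(t)\le\tfrac2\eta(1+M)B(s).$$

For $s\le t$,

$$K(s,Az)\le B(s)+s\|Lx\|\le B(s)+\tfrac{2M}\eta\,\tfrac st B(t)\le\big(1+\tfrac{2M}\eta\big)B(s).$$

It remains to prove (16) for $x_{\widehat k}$. By (9),

$$\|r_k\|\le8K(t,b),\qquad t\|Lx_k\|\le8K(t,b),\qquad\lambda_{k+1}\le t\le\lambda_k.\tag{17}$$

Let $k_*\ge p_0$ be the index with $\lambda_{k_*+1}<\lambda_*\le\lambda_{k_*}$.

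*Case $\widehat k<k_*$.* Here $\mu_{\widehat k}\le1$. Lemma 2.2(b) gives $t\in[\lambda_{\widehat k+1},\lambda_{\widehat k}]\subset[\lambda_*,\bar\lambda]$ with $T(t)\le2\|r_t\|$. By (12) and (S),

$$(1-2\kappa)T^0(t)\le3W(t).$$

Hence $K(t,b)\le B(t)+W(t)\le CW(t)$ by (14), and (17) gives (16).

*Case $\widehat k\ge k_*$.* Both $\|r_k\|$ and $\Psi_k$ decrease between $k_*$ and $\widehat k$. Since $K(\lambda_*,b)\le\frac32W_*$, (17) yields

$$\|r_{\widehat k}\|\le12W_*,\qquad\Psi_{\widehat k}\le144W_*^2/\lambda_*.$$

Put $\Phi=\|r_{\widehat k}\|/\|Lx_{\widehat k}\|$. It is positive, since otherwise $K(s,b)=O(s)$, contrary to (15). Using $x_{\widehat k}$ as a trial vector gives $K(\Phi,b)^2\le2\Phi\Psi_{\widehat k}$. If $\Phi<\lambda_*$, then (15) implies

$$\tfrac\eta2(\Phi/\lambda_*)^\theta\le17(\Phi/\lambda_*)^{1/2}.$$

Thus $\Phi\ge(\eta/34)^{2/(1-2\theta)}\lambda_*$ in any case. So $\lambda_*\|Lx_{\widehat k}\|=(\lambda_*/\Phi)\|r_{\widehat k}\|\le CW_*$, which proves (16) with $t=\lambda_*$. □

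The same argument covers the fixed-point rule, with a larger range of $\kappa$.

**Corollary 3.1.** *Assume (N), (S) with $\kappa<1$, $\|e\|\le B(\bar\lambda)$ and $\phi(\bar\lambda)\le\bar\lambda$. Then $\phi$ has a largest fixed point $\lambda_{\rm FP}$ in $(0,\bar\lambda]$, and $x_{\lambda_{\rm FP}}$ is $(C,\|e\|)$-optimal with $C=C(\kappa,\theta,\eta)$.*

**Proof:** Define $\lambda_*$ as above. The function $K(\lambda,b)^2/\lambda$ has derivative $(T^2-\|r_\lambda\|^2)/\lambda^2$, so it is nondecreasing where $\phi(\lambda)\le\lambda$. If this inequality holds on $[s,\bar\lambda]$ with $s\le\lambda_*$, then $K(s,b)\le\frac32W_*(s/\lambda_*)^{1/2}$, and (15) forces $s\ge c\lambda_*$. Hence $\lambda_{\rm FP}$ exists and is at least $c\lambda_*$.

If $\lambda_{\rm FP}\le\lambda_*$, then (16) holds with $t=\lambda_*$. Otherwise take $t=\lambda_{\rm FP}$. The equation $T(t)=\|r_t\|$ gives $(1-\kappa)T^0(t)\le2W(t)$, and (16) follows. □

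**Remark 1:** These results do not conflict with [6, 7]. Let $L=I$ and $\sigma_n\|x^{\rm ex}\|\le\delta$. Then $\mathcal M$ contains $\pm\|x^{\rm ex}\|$ times the last right singular vector, so $\mathcal E(\delta)\ge\|x^{\rm ex}\|$ in the Euclidean norm. Euclidean convergence rates come from the smoothing by $L$.

### 3.3 Other slopes, and necessity of the slope condition

For $0<\mu\le1$ define

$$\widehat k(\mu)=\min\{k\ge p_0:\mu_k\le\mu\}.\tag{18}$$

Then $\widehat k(1)=\widehat k$, and $\mu$ plays the role of Regińska's exponent. We show that lowering $\mu$ admits larger $\kappa$ and replaces $\|e\|$ by $\sqrt\mu\|e\|$. From now on, $\bar\mu$ is a fixed number with

$$0<\bar\mu\le1,\qquad2\kappa\bar\mu^{1/4}<1.\tag{19}$$

**Lemma 3.2.** *Let $t>0$, $\lambda_{k+1}\le t\le\lambda_k$ and $V(t)\le MB(t)$ with $M\ge1$. Then $x_k$ is $(17M,B(t))$-optimal.*

**Proof:** By (9) and (12), both $\|Az\|$ and $t\|Lx_k\|$ are at most $16MB(t)$. For $s\ge t$ use $K(s,Az)\le\|Az\|$. For $s\le t$ use $K(s,Az)\le B(s)+s\|Lx_k\|$ and $sB(t)/t\le B(s)$. □

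**Lemma 3.3.** *Assume (S) and (19), and let $\lambda_*>0$ satisfy $V(\lambda_*)\le B(\lambda_*)$. Suppose that $\mu_k\le\mu\le\bar\mu$ and $[\lambda_{k+1},\lambda_k]\subset[\lambda_*,\bar\lambda]$. Then $x_k$ is $(C,B(\lambda_*)+\sqrt\mu\|e\|)$-optimal, with $C=C(\kappa,\bar\mu)$.*

**Proof:** At the point $t$ of Lemma 2.2(b), (12) and (S) give $(1-2\kappa\bar\mu^{1/4})T^0(t)\le3\|e\|$. By (10) and (12), $a_{k+1}\le\|r_t\|^2\le C\|e\|^2$. Hence $h_k\le C\mu\|e\|^2$.

Now let $t$ be the point of Lemma 2.2(c) for $\xi=\nu/2048$. On $[\lambda_*,\bar\lambda]$ we have $V\le B(\lambda_*)\le B$, so $T(\lambda_{k+1})\le2B(t)$. With (12) and (14) this gives

$$\sqrt\nu B(t)-B(\lambda_*)\le T(t)\le\sqrt{2h_k/\xi}+\tfrac12\sqrt\nu B(t).$$

Thus $B(t)\le C(B(\lambda_*)+\sqrt\mu\|e\|)$, and Lemma 3.2 applies. □

Noise orthogonal to $\mathcal R(A)$ changes neither the iterates nor the $\lambda_k$. It therefore isolates the question of whether the rule stops too early.

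**Theorem 3.2.** *Let $m>n$ and $\bar\lambda=\lambda_{p_0}$.*

*(a) Assume (S) and (19), and let $\mu\le\bar\mu$. Then $x_{\widehat k(\mu)}$ is $(C,\sqrt\mu\|e\|)$-optimal for all $e\perp\mathcal R(A)$, with $C=C(\kappa,\bar\mu)$.*

*(b) Conversely, suppose that for one $\mu\in(0,1]$ the iterate $x_{\widehat k(\mu)}$ is $(C,\sqrt\mu\|e\|)$-optimal for all $e\perp\mathcal R(A)$. Then (S) holds with $\kappa=6C+7$.*

**Proof:** Here $V=0$, $T=T^0$, $x_d=x^{\rm ex}$ and $a_k=\|r_k^0\|^2+\|e\|^2$. Part (a) is trivial if $\widehat k(\mu)=d$. Otherwise it follows from Lemma 3.3 as $\lambda_*\to0$.

For (b), fix $p_0\le k<d$. If $C\sqrt\mu\|e\|<\|r^0_k\|$, the hypothesis forces $\widehat k(\mu)>k$. Then $h_k>\mu a_{k+1}\ge\mu\|e\|^2$. Taking the supremum over such $e$ gives $\|r_k^0\|^2\le C^2h_k$.

By Lemma 2.2(a), $\|r_k^0\|\le6CT^0(\lambda)$ on $[\lambda_{k+1},\lambda_k]$. This also holds for $k=d$, since $r_d^0=0$. Finally, (9) gives $\|r_\lambda^0\|\le\|r_k^0\|+7T^0(\lambda)$. □

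## 4 White noise

Let $e$ have independent $N(0,\varepsilon^2)$ entries, with $\varepsilon$ unknown. The matrix $A$ may now be square. With $l=\lfloor m/4\rfloor$, we assume that the lower spectrum is spread:

$$\sigma_{3l}\le\zeta\sigma_{2l}\qquad\text{for some }\zeta\in[0,1).\tag{20}$$

This prevents LSQR from fitting all of the noise in one step. It holds with $\zeta=0$ if $3l>n$, and with $\zeta=(2/3)^\beta$ if $\sigma_i=i^{-\beta}$.

Let $N(\lambda)=\sum_if_i$ be the effective dimension. Fix a deterministic $\lambda_*\le\bar\lambda$ such that

$$N(\lambda_*)\le N_*,\qquad\text{where}\quad\delta_*=B(\lambda_*),\quad N_*=\delta_*^2/(2\varepsilon^2).\tag{21}$$

Equality in (21) is the usual balance of bias and variance. In that case $\delta_*=\varepsilon\sqrt{2N_*}$ is the statistical noise level, to be compared with $\|e\|\approx\varepsilon\sqrt m$.

We use two standard bounds. For $N\ge N(\lambda)$ and a fixed index set $I$,

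$$\mathbb P\big(V(\lambda)^2>2\varepsilon^2N\big)\le\exp(-N/8),\qquad\mathbb P\Big(\sum_{i\in I}(u_i^Tb)^2<\tfrac12\varepsilon^2|I|\Big)\le\exp(-|I|/16).\tag{22}$$

They follow from the chi-square inequalities of [24, Lemma 1]. In the second, Anderson's inequality [25] removes the mean.

### 4.1 The first steep chord

**Theorem 4.1.** *Assume (S) and (19)–(21). There are constants $C_0=C_0(\zeta)$ and $C=C(\kappa,\bar\mu)$ such that the following holds with probability at least $1-4\exp(-N_*/8)$. Whenever*

$$\lambda_*\le\lambda_{p_0}\le\bar\lambda\qquad\text{and}\qquad C_0N_*/m\le\mu\le\bar\mu,$$

*the iterate $x_{\widehat k(\mu)}$ is $(C,\varepsilon\sqrt{\mu m})$-optimal. This includes rule (3) if $\kappa<1/2$ and $C_0N_*\le m$.*

**Proof:** Take $C_0=2^{16}/(1-\zeta^2)^2$. We may assume $N_*\le m/20$ and $m\ge4$, since otherwise there is nothing to prove. Let $I_1=\{l+1,\dots,2l\}$ and $I_2=\{3l+1,\dots,4l\}$. By (22), and the same upper bound for $\|e\|^2$, we have with the stated probability

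$$V(\lambda_*)\le\delta_*,\qquad\|e\|^2\le2\varepsilon^2m,\qquad\sum_{i\in I_j}(u_i^Tb)^2\ge\varepsilon^2m/16\quad(j=1,2).\tag{23}$$

Let $k_*\ge p_0$ satisfy $\lambda_{k_*+1}<\lambda_*\le\lambda_{k_*}$. We claim that

$$\mu_{k_*}\le C_0N_*/m\qquad\text{if }k_*<d.\tag{24}$$

Since $N(\lambda_*)\le m/20$, we have $\sigma_i\le\lambda_*/2$ for $i>l$. Let $\tau_1<\tau_2<\dots$ be the zeros of $R_{k_*+1}$. They are positive and interlace those of $R_{k_*}$ [14]. Hence $\sum_{j\ge2}\tau_j^{-1}\le\rho_{k_*}\le2/\lambda_*^2$, and

$$|R_{k_*+1}(\sigma_i^2)|\ge\tfrac12|1-\sigma_i^2/\tau_1|,\qquad i>l.$$

If $\sigma_{2l}^2/\tau_1\ge2/(1+\zeta^2)$, the right side is at least $(1-\zeta^2)/4$ on $I_1$. Otherwise (20) gives the same bound on $I_2$. By (23),

$$a_{k_*+1}\ge(1-\zeta^2)^2\varepsilon^2m/256.$$

On the other hand, Lemma 2.2(a) and (12) give $h_{k_*}\le32T(\lambda_*)^2\le256\varepsilon^2N_*$. This proves (24).

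It follows that $\widehat k(\mu)\le k_*$. If equality holds, apply Lemma 3.2 with $t=\lambda_*$. Otherwise apply Lemma 3.3. In both cases, use $\delta_*+\sqrt\mu\|e\|\le3\varepsilon\sqrt{\mu m}$. □

### 4.2 The steepest chord

Theorem 4.1 is strongest for $\mu$ of order $N_*/m$, a quantity that the user does not know. The L-curve supplies it. Choose a horizon $q$ and let

$$\check k\in\operatorname*{argmin}_{p_0\le k\le q}\mu_k.\tag{25}$$

Related heuristics for Tikhonov regularization appear in [26, 27]. Below, $\asymp$ means equality up to constant factors independent of $m$, $n$ and $\varepsilon$.

**Theorem 4.2.** *Assume (S) with any $\kappa$, (20), and*

$$\sigma_{n_0+i}\asymp i^{-\beta}\quad(1\le i\le n-n_0),\qquad\beta>1/2.\tag{26}$$

*Let equality hold in (21), with $\sigma_n\le\lambda_*\le1$. There are $C,c>0$, depending only on $\kappa,\zeta,\beta,n_0$ and the constants in (26), with the following property. If $N_*\le cm$, then with probability at least $1-C\exp(-cN_*)$ the iterate $x_{\check k}$ is $(C,\delta_*)$-optimal for all $p_0$ and $q$ such that*

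$$\lambda_*\le\lambda_{p_0}\le\bar\lambda,\qquad\sigma_n\le\lambda_{q+1}<\lambda_*.$$

*On the same event, given such a $p_0$, an admissible $q$ exists if $\lambda_*>C\sigma_n$.*

**Proof:** Fix $\bar\mu$ satisfying (19), take $c\le\bar\mu/C_0$, and work on the event (23). We first show that, with the stated probability,

$$T(t)^2\asymp\varepsilon^2t^{-1/\beta},\qquad\sigma_n\le t\le\lambda_*.\tag{27}$$

For such $t$, (26) gives $N(t)\asymp t^{-1/\beta}$. It also gives a set of $\asymp t^{-1/\beta}$ indices with $\sigma_i\asymp t$. On this set $f_i(1-f_i)$ is bounded below, so (4) and (22) give the lower bound in (27). The upper bound follows from (22), since $T\le B+V$ and $B(t)^2\le2\varepsilon^2N(t)$.

Apply these bounds at the points $2^{-j}\lambda_*\ge\sigma_n$. The failure probabilities sum to at most $C\exp(-cN_*)$. Monotonicity of $tT(t)$ and $T(t)/t$ extends (27) to the whole interval.

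Next we show that no step covers a long part of this interval. Suppose that

$$[t_1,t_2]\subset[\lambda_{k+1},\lambda_k]\cap[\sigma_n,\lambda_*].$$

For $k<d$ put $G=\sum_{j\le k}g_j$. Then (6) reads $X(a)=(X_k-\rho_k^2/G)+\rho(a)^2/G$, and the first term is nonnegative by the Cauchy–Schwarz inequality. By (10),

$$T(t)^2\asymp\alpha_1t^2+\alpha_2t^{-2}\quad\text{on }[t_1,t_2],\qquad\text{with }\alpha_1,\alpha_2\ge0.$$

For $k=d$ the same holds with $\alpha_2=0$, because $\|Lx_t\|\le\|Lx_d\|\le8\|Lx_t\|$. Let $\Gamma=t_2/t_1$ and $t=\sqrt{t_1t_2}$. Using (27),

$$T(t)^2\le C\Gamma^{-1}\big(T(t_1)^2+T(t_2)^2\big)\le C\,\Gamma^{1/(2\beta)-1}T(t)^2.$$

Since $\beta>1/2$, this gives $\Gamma\le C$. In particular, $q=k_*$ is admissible if $\lambda_*>C\sigma_n$.

For any admissible $q$ we have $k_*\le q<d$. So (24) gives $\mu_{\check k}\le C_0N_*/m$. If $\check k\le k_*$, Lemmas 3.2 and 3.3 finish the proof as before.

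If $k=\check k>k_*$, then $\rho_{k+1}\le C\rho_k$ by the bound on $\Gamma$. By (10) and (27),

$$h_k\ge cX_k/\rho_k\ge c\,\varepsilon^2\lambda_k^{-1/\beta},\qquad a_{k+1}\le\|r_{\lambda_*}\|^2\le C\varepsilon^2m.$$

Hence $\lambda_k^{-1/\beta}\le CN_*\le C\lambda_*^{-1/\beta}$, so $c\lambda_*\le\lambda_k<\lambda_*$. Then $V(\lambda_k)\le(\lambda_*/\lambda_k)^2B(\lambda_k)$ and $B(\lambda_k)\le\delta_*$. Lemma 3.2 applies with $t=\lambda_k$. □

**Remark 2:** The minimax result for the stopping rule in [15] uses the noise level and requires the effective dimension to be at least of order $\sqrt m$. Theorem 4.2 needs neither, and (25) involves no trace estimate. In return, it assumes (S) and $N_*\le cm$, and the iteration must run to an admissible horizon.

## 5 Examples

### 5.1 Solutions that satisfy the slope condition

Let $y_i=u_i^Tb^{\rm ex}/\sigma_i$ for $n_0<i\le n$. Then

$$\lambda^{-2}\|r_\lambda^0\|^2=\sum f_i(1-f_i)y_i^2\le\tfrac12\sum(1-f_i^2)y_i^2=\tfrac12\big(\|Lx^{\rm ex}\|^2-\|Lx^0_\lambda\|^2\big).$$

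So (S) holds with $\kappa<1/2$ as soon as $\|Lx_{\bar\lambda}^0\|^2>\frac23\|Lx^{\rm ex}\|^2$. No regular decay of the $y_i$ is required.

For rough solutions, $\|Lx^{\rm ex}\|$ grows with $n$ and another criterion is more useful. By (4), for $\Gamma>1$,

$$B(\lambda)^2-B(\lambda/\Gamma)^2\le\Gamma^2T^0(\lambda)^2.$$

Hence (S) holds with $\kappa=2\Gamma$ whenever

$$B(\lambda/\Gamma)\le B(\lambda)/2,\qquad0<\lambda\le\bar\lambda.\tag{28}$$

### 5.2 Hilbert scales

Let $\Lambda\succeq I$ be symmetric, and assume that

$$\|Ax\|\asymp\|\Lambda^{-\alpha}x\|,\qquad\|Lx\|\asymp\|\Lambda^\ell x\|,\qquad\alpha,\ell>0.$$

Let $P_j$ be the spectral projector of $\Lambda$ for $[2^j,2^{j+1})$. Then

$$K(\lambda,Az)^2\asymp\sum_j\min(2^{-2j\alpha},\lambda^22^{2j\ell})\|P_jz\|^2.\tag{29}$$

Suppose that $\|P_jx^{\rm ex}\|\le E2^{-js}$ with $0<s<\ell$, or that $\|\Lambda^sx^{\rm ex}\|\le E$ with $s=\ell$. Then $B(\lambda)\le CE\lambda^{(\alpha+s)/(\alpha+\ell)}$. If, for $s<\ell$, the bounds on $\|P_jx^{\rm ex}\|$ are attained up to constants for all $2^j\le\|\Lambda\|$, then (28) holds for any fixed $\bar\lambda$, with $\Gamma$ independent of $n$.

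For a $(C,\delta)$-optimal vector, (13) and (29) give $\|P_jz\|\le C\min(2^{j\alpha}\delta,E2^{-js})$. Summing over $j$,

$$\|z\|\le CE^{\alpha/(\alpha+s)}\delta^{s/(\alpha+s)}.\tag{30}$$

Under the hypotheses of Theorem 3.1, rule (3) therefore attains the classical optimal rate [17] with $\delta=\|e\|$. It uses none of $\|e\|$, $E$, $s$ or $\alpha$.

Now let the eigenvalues of $\Lambda$ grow like $i^{1/D}$, with $\alpha+\ell>D/2$. Then (26) holds with $\beta=(\alpha+\ell)/D$. With equality in (21),

$$\delta_*^2\le C\varepsilon^2\lambda_*^{-1/\beta}\le C\varepsilon^2(E/\delta_*)^{D/(\alpha+s)}.$$

Under the hypotheses of Theorem 4.2, (30) with $\delta=\delta_*$ gives

$$\|x_{\check k}-x^{\rm ex}\|\le CE\,(\varepsilon/E)^{2s/(2s+2\alpha+D)}$$

with the probability stated there. This is the minimax rate for white noise [28].

### 5.3 Gaussian blur with a gradient penalty

This example is a periodic model of the deblurring problems in [3]. Take the frequencies $\xi\in\mathbb Z^2$ with $|\xi|\le M$. Let $A$ multiply by $\exp(-\gamma|\xi|^2)$ and $L$ by $|\xi|$. Let the image satisfy $|\widehat x^{\rm ex}(\xi)|\asymp|\xi|^{-1-s}$ for $\xi\ne0$, with $0<s<1$. Then $\|Lx^{\rm ex}\|\to\infty$ as $M\to\infty$.

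For small $\lambda$, define $\Omega$ by $\lambda=\exp(-\gamma\Omega^2)/\Omega$, and let $\Omega'=\min(\Omega,M)$. The filter factors satisfy $f\ge1/2$ for $|\xi|\le\Omega$, and $\min(f,1-f)\le\exp(-2\gamma\,||\xi|^2-\Omega^2|)$. Summation over annuli of unit width gives

$$\lambda^{-2}\|r^0_\lambda\|^2\le C\Omega'^{\,1-2s},\qquad\|Lx_\lambda^0\|^2\asymp\Omega'^{\,2-2s},\qquad N(\lambda)\le C\log(1/\lambda).$$

For large $M$, condition (S) therefore holds with $\kappa<1/2$ and with $\bar\lambda$ independent of $M$. Condition (20) holds as well.

Let $\delta=\varepsilon\sqrt m$ be small and $m\ge C\log(1/\delta)$. Then Theorem 4.1 applies to rule (3) with $N_*=m/C_0$, for any starting index allowed there. By (13), the error satisfies $\sum_{|\xi|\le R}|\xi|^2|\widehat z(\xi)|^2\le CR^{2-2s}$ for all $R\ge1$. Dyadic summation bounds its part with $|\xi|>R$ by $CR^{-s}$. The remaining part is at most $C\exp(\gamma R^2)\delta$. Taking $2\gamma R^2=\log(1/\delta)$ yields

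$$\|x_{\widehat k}-x^{\rm ex}\|\le C\,(\log(1/\delta))^{-s/2}$$

with probability at least $1-4\exp(-cm)$.

## 6 Conclusions

Under the stated conditions on the slope, the noise and the starting index, the first local minimum of $\|r_k\|\|Lx_k\|$ yields an order-optimal P-LSQR iterate in every seminorm. Some slope bound is necessary. For white noise and power-law spectra, the same residual and solution norms also locate an iterate with the statistical minimax rate.

The constants are independent of the dimensions but far from sharp, and rounding errors are not considered. The bounds gain nothing from smoothness beyond that of $L$. We have not determined the largest $\kappa$ for which the unmodified rule (3) is optimal.
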